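# The Price of Honest Candidacy in Generative AI Arenas

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer entering a generative AI arena can clone its models, withhold some of them, or misreport how they compare. The You-Rank-We-Rank mechanism of Hays, Li, Flanigan and Raghavan discourages cloning, but its worst-case gain from the other two manipulations stays constant as votes accumulate. We ask whether one published ranking can resist all three. We first show that it cannot do so exactly: every strategyproof mechanism ranks each producer's models as a contiguous block. We then construct mechanisms under which no deviation gains more than $\varepsilon$, and models whose qualities differ by $\Delta$ are ordered correctly with probability $0.9$. With at most $k$ distinct models per producer, they use $O(\min\{k\log(1/\varepsilon),1/\varepsilon\}/\Delta^2)$ expected votes per model. A lower bound for all adaptive mechanisms matches this up to constants when $k\le\varepsilon^{-0.99}$ or $k\ge1/\varepsilon$, and up to a logarithm otherwise. For bounded $k$, the optimal gain from manipulation is therefore exponentially small in the number of votes. Without producers' self-rankings, we show that it is only inversely proportional to that number.

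## 1 Introduction

Generative AI arenas turn pairwise votes into a public ranking of models (Chiang et al., 2024). Different readers use that ranking differently. One wants the best model overall, another the best open-weight model, and a third the best model within a budget. A producer therefore cares about the positions of many of its models, and it can influence them by choosing what to submit. For instance, identical copies of a model can land several places apart through noise alone (Singh et al., 2025).

Hays et al. (2026) formalized this problem and proposed You-Rank-We-Rank (YRWR). Each producer orders its own submissions, and each score is capped by the scores listed before it. This makes clones approximately useless. However, a model can now be dragged down by an unlucky sibling, so its producer may prefer to misreport the order or withhold the sibling. Hays et al. identify the misreporting problem and give two partial remedies. Truthful ordering is approximately optimal once the sample size exceeds an instance-dependent threshold. It is also optimal if the platform publishes a separate, possibly inconsistent, ranking for every class of models.

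This leaves two questions:

1. Can a single accurate ranking make it a dominant strategy to submit every model once, in the true order?
2. If this can only be done approximately, how many votes does it take?

**Our approach and contributions.** We keep the voters, utilities and producer actions of Hays et al. We let the platform choose comparisons adaptively and use a reference model of its own. Let $N^*(k,\varepsilon,\Delta)$ be the expected number of votes per model needed to resolve quality gaps of $\Delta$ while holding every producer's gain to $\varepsilon$. Our main result (Corollary 4.6) is
$$
\Omega\!\left(\frac{\kappa\log(2/(\kappa\varepsilon))}{\Delta^2}\right)\le N^*(k,\varepsilon,\Delta)\le O\!\left(\frac{\min\{k\log(1/\varepsilon),\,1/\varepsilon\}}{\Delta^2}\right),\qquad \kappa=\min\{k,1/\varepsilon\}.
$$
Without incentive constraints, order $1/\Delta^2$ votes per model suffice.

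*Limits on every mechanism.* In Section 3, we prove the lower bound. We also show that an exactly strategyproof mechanism can never place a rival between two models of the same producer, however far apart their qualities are.

*A new mechanism, You-Rank-We-Round.* In Section 4, we prove the upper bound. Scores are rounded up to randomly placed tier boundaries, and a boundary is ignored when one of the producer's models lies too close to it. Unless a statistical test errs, a further distinct model can only remove boundaries, while a clone removes none. For bounded $k$, a version with a fixed number of votes per model is already optimal. All guarantees hold in finite samples, uniformly over instances, and against any number of clones.

*The value of self-rankings.* For bounded $k$, we show that self-rankings reduce the cost from $\Theta(1/(\varepsilon\Delta^2))$ to $\Theta(\log(1/\varepsilon)/\Delta^2)$. Richer reports about quality cannot remove the factor $\kappa$.

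**Related work.** The closest work is Hays et al. (2026), especially their Theorem 4.1, Example 4.4, and Propositions 4.5 and 4.8. Eliciting an owner's ranking goes back to Su (2021), who treats a fixed set of items and convex utilities. Cloning and withdrawal are classical concerns in voting (Tideman, 1987; Dutta et al., 2001). Procaccia et al. (2025) and Fleisig et al. (2026) study how added candidates distort Bradley–Terry scores. Hirota (2026) shows that clone-invariant game-theoretic ratings can be unstable in finite samples.

We borrow several tools. Rounding to a randomly shifted grid is a basic technique of replicable learning (Impagliazzo et al., 2022). Hopkins et al. (2024) showed that sequential sampling makes the expected cost of replicable testing linear in the inverse replicability parameter. Our scan in Appendix C adapts random-walk methods for noisy computation (Feige et al., 1994; Newman, 2009). Reusing a score unless a difference is significant resembles the Ladder of Blum and Hardt (2015). The lower bounds use standard changes of measure (Kaufmann et al., 2016), and Theorem 4.7(b) exploits the nondifferentiability of a maximum, as in Hirano and Porter (2012).

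## 2 Setup

Each producer $i\in[n]$ has a *portfolio* $\mathcal K_i$ of at most $k$ distinct models. Model $a$ has quality $R_a\in[-C,C]$, where $C$ is a constant. Distinct models may have equal qualities. The platform also has an unranked *reference model* of quality $0$, such as a frozen open-weight model.

**Producer actions.** A producer submits a finite ordered list of *entries*, each a copy of a model in its portfolio. It may repeat models, omit models, and use any order. A list is *honest* if it contains each model in the portfolio once, in nonincreasing order of quality.

**Pairwise voting.** Votes are independent, and $a$ beats $b$ with probability $\phi(R_a-R_b)$, where $\phi(t)=1/(1+e^{-t})$. We write $q_a=\phi(R_a)$ for the win rate of $a$ against the reference. When a list is fixed, $R_j$ and $q_j$ refer to its $j$th entry.

**Mechanism.** A mechanism knows each entry only by its producer and list position. It may randomize and request votes on adaptively chosen pairs. On every input, it stops with probability one and outputs one total order of the entries.

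**Utilities and leaderboards.** A *leaderboard* $L$ is any set of distinct models, and an entry belongs to $L$ if the model it copies does. Producer $i$ has nonnegative weights $\nu_i(L)$ summing to one, and its utility is
$$
u_i=\sum_L\nu_i(L)\,\mathbf 1\{\text{the highest-ranked entry in }L\text{ belongs to }i\}.
$$
As with YRWR, the mechanism sees neither the leaderboards nor the weights.

**Definition 2.1.** Each of the following is required on every instance with portfolios of size at most $k$.

- A mechanism is *$\varepsilon$-strategyproof* if, whatever the others submit, no producer can raise its expected utility by more than $\varepsilon$ by switching from an honest list to another list.
- It is *$\Delta$-accurate* if, under honest play, each pair with $R_a\ge R_b+\Delta$ is ordered correctly with probability at least $0.9$.
- It has *cost $N$* if, under honest play with $m$ models in total, it uses at most $Nm$ votes in expectation.

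We let $N^*(k,\varepsilon,\Delta)$ be the infimum of the costs of $\varepsilon$-strategyproof, $\Delta$-accurate mechanisms.

Throughout, $k\ge2$ and $0<\Delta\le C/3$. In all cost bounds, $0<\varepsilon\le1/50$. Logarithms are natural, and implicit constants depend only on $C$.

## 3 The Limits of a Single Ranking

We begin by quantifying the difficulty raised in Example 4.4 of Hays et al.

**Example 3.1 (Constant gain under YRWR).** A producer has $k$ models, a rival has one model $z$, and all qualities are equal. The producer cares only about the leaderboard $\{b,z\}$, where $b$ is last in its honest list. YRWR gives $b$ the minimum of $k$ fitted scores. By exchangeability, $b$ wins with probability tending to $1/(k+1)$ as the number of votes grows. Listing $b$ first, or withholding its siblings, raises the limit to $1/2$. At each sample size, continuity gives almost the same gain for distinct but sufficiently close qualities.

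The underlying obstacle applies to every mechanism. A clone must not be rewarded, a distinct model of the same quality must not be penalized, and votes cannot tell the two apart.

**Lemma 3.2 (Twins stay together).** Consider an $\varepsilon$-strategyproof mechanism under honest play. Suppose a producer's list has $R_j=R_{j+1}$, and let $z$ be a rival entry. Let $Y_t$ be the event that the producer's $t$th entry is ranked above $z$. Then
$$
\Pr(Y_j\setminus Y_{j+1})\le2\varepsilon\qquad\text{and}\qquad\Pr(Y_{j+1}\setminus Y_j)\le2\varepsilon .
$$

No finite set of votes rules out that two entries are twins. This gives our impossibility result.

**Theorem 3.3 (Exact strategyproofness forces blocks).** Suppose a mechanism is $0$-strategyproof and all lists have length at most $k$. Then, for all qualities, each producer's entries occupy consecutive ranks with probability one. In particular, the mechanism is not $\Delta$-accurate.

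When $\varepsilon>0$, the mechanism may separate neighbors in a list, but it needs strong evidence that they are not twins. A large portfolio can make every neighboring pair expensive to distinguish.

**Theorem 3.4 (Lower bound).** Let $h=\min\{k-1,\lfloor1/(50\varepsilon)\rfloor\}$. Then
$$
N^*(k,\varepsilon,\Delta)\ge\frac{h}{10\Delta^2}\log\frac1{h\varepsilon}.
$$

The proofs are in Appendix B. The only deviations they use are adding one clone and withholding one model.

## 4 The You-Rank-We-Round Mechanism

Our mechanism, ROUND, scores each producer separately, using only votes against the reference. It works on the win-rate scale, with tier width
$$w=\phi'(C)\Delta/2.$$
It relies on two randomized tests, specified below. The test $\mathrm{Above}(j,x)$ should pass when $q_j$ is clearly above $x$, and $\mathrm{Below}(j,x)$ should pass when $q_j$ is clearly below $x$.

> **Algorithm 1: You-Rank-We-Round (ROUND)**
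>
> For each producer, independently:
>
> 1. Draw $U$ uniformly from $[0,w)$. The *boundaries* are $X=(U+w\mathbb Z)\cap[0,1]$.
> 2. For each $x\in X$ and each list position $j$, place a *cut* $(x,j)$ if $\mathrm{Below}(j,x)$ passes and either $j=1$ or $\mathrm{Above}(j-1,x)$ passes.
> 3. Give entry $j$ the score $S_j=\min\big(\{1\}\cup\{x:\text{there is a cut }(x,j')\text{ with }j'\le j\}\big)$.
>
> Rank all entries by decreasing score. Break ties by producer index, then by list position.

**Intuition: Why does rounding up help?** A score falls only at a cut, and a cut requires a visible gap around a boundary. A producer thus wants the gaps in its list to be narrow. Withholding a model merges two gaps into a wider one. A clone placed next to its original adds a gap of width zero and leaves the others intact. Finally, any list that descends past a boundary must jump over it somewhere, and the honest list makes the shortest possible jump.

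To make this precise, let $f(x)$ be the first position in a list with $q_j<x$. Fix $X$ and, for each $x\in X$, a nondecreasing function $\alpha_x$ and a nonincreasing function $\beta_x$ with values in $[0,1]$. The *ideal rule* replaces Step 2 as follows. Independently for each $x$ such that $f(x)$ exists, it places the cut $(x,f(x))$ with probability
$$
\alpha_x(q_{f(x)-1})\,\beta_x(q_{f(x)}),
$$
where the first factor is $1$ if $f(x)=1$. It places no other cuts.

**Lemma 4.1 (Honesty is optimal under the ideal rule).** The ideal scores of an honest list and of any other list from the same portfolio can be coupled so that no entry of the other list scores higher than its model does in the honest list.

The ideal rule needs the true win rates, so it does not contradict Theorem 3.3. We next approximate it. Proofs for this section are in Appendices C–E.

### 4.1 Approximate strategyproofness with a fixed number of votes

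Set $\tau=w/(100k)$. Collect $s$ votes between each entry and the reference, and let $\hat q_j$ be the empirical win rate. Let $\mathrm{Above}(j,x)$ pass if $\hat q_j\ge x+\tau$, and let $\mathrm{Below}(j,x)$ pass if $\hat q_j\le x-\tau$.

**Theorem 4.2 (Exponentially small gain).** With these tests, ROUND is $\varepsilon$-strategyproof for
$$
\varepsilon=6k\exp(-2s\tau^2)=6k\exp\big(-\Omega(s\Delta^2/k^2)\big).
$$
If this quantity is at most $1/50$, then ROUND is also $\Delta$-accurate.

For constant $k$, the regime of Hays et al., this needs $s=O(\log(1/\varepsilon)/\Delta^2)$ and matches Theorem 3.4.

### 4.2 An adaptive variant

Most entries are far from every boundary and need few votes. The following subroutine exploits this. It estimates where a list first drops below a given level.

**Lemma 4.3 (Locating a crossing).** For $\tau\in(0,1/4]$ and $\delta\in(0,1]$, there is a procedure LOCATE that takes a list of $K$ entries and a level $x\in[-\tau,1+\tau]$, and returns $I\in\{1,\dots,K+1\}$ with the following properties.

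1. If $y\ge\tau$ and $q_j\le x-y$, then $\Pr(I>j)\le\delta\tau^2/y^2$.
2. If $y\ge\tau$ and $q_1,\dots,q_j\ge x+y$, then $\Pr(I\le j)\le\delta\tau^2/y^2$.
3. If $q_1\ge\dots\ge q_K$, the expected number of votes is at most $\sum_j\psi(|q_j-x|)$. Here $\psi\ge0$ depends only on $\tau,\delta$, and $\int_0^\infty\psi=O(\log(2/\delta)/\tau)$.
4. If $K=1$, then $\Pr(I=2)$ is nondecreasing in $q_1$.

Keep $\tau=w/(100k)$ and set $\delta=\varepsilon$. Let $\mathrm{Above}(j,x)$ pass if LOCATE, run on entry $j$ alone at level $x+\tau$, returns $2$. Let $\mathrm{Below}(j,x)$ pass if it returns $1$ at level $x-\tau$. Every call uses fresh votes.

**Theorem 4.4 (Cost linear in portfolio size).** With these tests, ROUND is $\varepsilon$-strategyproof and $\Delta$-accurate, and has cost $O(k\log(1/\varepsilon)/\Delta^2)$.

### 4.3 A variant for large portfolios

A very large portfolio may have no visible gaps, so we stop requiring them. Set $\tau=\varepsilon w/4$ and $\delta=1$. The variant PLAIN-ROUND replaces Step 2 as follows: for each $x\in X$, run LOCATE on the whole list at level $x$, and place the cut $(x,I)$ if $I\le K$.

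**Theorem 4.5 (Cost independent of portfolio size).** PLAIN-ROUND is $\varepsilon$-strategyproof and $\Delta$-accurate, and has cost $O(1/(\varepsilon\Delta^2))$.

Together, the bounds give our main result.

**Corollary 4.6 (The price of honest candidacy).** For any fixed $\gamma\in(0,1)$, with constants that may also depend on $\gamma$,
$$
N^*(k,\varepsilon,\Delta)=
\begin{cases}
\Theta\big(k\log(1/\varepsilon)/\Delta^2\big)&\text{if }k\le\varepsilon^{-(1-\gamma)},\\[2pt]
\Theta\big(1/(\varepsilon\Delta^2)\big)&\text{if }k\ge\gamma/\varepsilon .
\end{cases}
$$
For every $k$, the upper and lower bounds differ by a factor $O(\log(1/\varepsilon))$. Moreover, let $\varepsilon^*$ be the infimum of the $\varepsilon$ attainable by $\Delta$-accurate mechanisms of cost $N$. For every $k$, once $N\Delta^2$ exceeds a constant,
$$
\log(1/\varepsilon^*)=\Theta\big(N\Delta^2/k+\log(N\Delta^2)\big).
$$

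### 4.4 The role of producer reports

Finally, we ask which features of the model are responsible for these rates.

**Theorem 4.7 (Other reports and other deviations).**

(a) *Richer reports.* Let producers attach arbitrary messages to their lists, where the honest message is a prescribed function of the producer's qualities. For $k\ge3$, the optimal cost is still $\Omega(\min\{k,1/\varepsilon\}/\Delta^2)$.

(b) *No self-rankings.* Let every ordering of the full portfolio count as honest. The optimal cost is then $\Omega(1/(\varepsilon\Delta^2))$ and $O(\log(2k)/(\varepsilon\Delta^2))$.

(c) *Weakened copies.* Let a deviating producer also submit copies of reduced quality, which keep the original's leaderboards. For $k\ge3$, the optimal cost is then $\Theta(1/(\varepsilon\Delta^2))$.

So exponentially small gains require both that producers know the order of their models and that they cannot manufacture entries of arbitrary intermediate quality. If either condition fails and $k\ge3$ is bounded, the optimal gain is of order $1/(N\Delta^2)$.

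## 5 Discussion

An accurate single ranking cannot make honest candidacy exactly dominant, but it can come exponentially close. The exponent is the number of votes per model, measured in units of $1/\Delta^2$, divided by the portfolio size.

The incentive guarantees of our mechanisms do not depend on the Bradley–Terry model. They use only that votes against the reference are independent with a fixed win rate per model. They therefore hold under heterogeneous preferences if honest lists are sorted by that rate. The proofs of Theorems 4.2 and 4.4 also apply to any utility in $[0,1]$ that is monotone in the set of leaderboards won.

Some questions remain. Our cost bounds differ by up to a logarithm in the window $\varepsilon^{-1+o(1)}\le k=o(1/\varepsilon)$. Our mechanisms use a reference model, which YRWR does not need, although the lower bounds hold with or without one. The lower bounds do not cover platforms that observe leaderboards or ask producers which ones they value. We have not optimized constants or tested the mechanisms on arena data.

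## A Preliminary Lemmata

**Lemma A.1 (Change of measure).** Fix a mechanism, the list lengths and any messages. Let $E$ be an event determined by the output. If $E$ has probability zero for one vector of entry qualities, it has probability zero for all of them.

Next, let $P,P^+,P^-$ be the laws at quality vectors $R,R+v,R-v$. Suppose that adding $v$ changes the log odds of each comparison by at most $g$. Let $V$ count the votes whose log odds change, and assume $\mathbb E_PV<\infty$. Then, for all $\lambda\ge0$,
$$
\lambda P(E)\le \tfrac18g^2\,\mathbb E_PV+(e^\lambda-1)P^-(E),\tag{A.1}
$$
$$
P^+(E)+P^-(E)\ge2P(E)-\tfrac14g^2\,\mathbb E_PV.\tag{A.2}
$$
Each inequality requires only the quality vectors appearing in it to be admissible.

*Proof.* The likelihood ratio of a finished transcript under two quality vectors is a finite product of positive factors, one per vote. The mechanism's own choices cancel. Since the mechanism stops almost surely under both laws, they have the same null events.

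We have $|(\log\phi)''|\le1/4$, so each affected vote contributes at most $g^2/8$ to the Kullback–Leibler divergence. The chain rule gives $\mathrm{KL}(P\|P^-)\le g^2\mathbb E_PV/8$. The Donsker–Varadhan inequality applied to $\lambda\mathbf 1_E$ gives
$$
\lambda P(E)\le \mathrm{KL}(P\|P^-)+\log\big(1+(e^\lambda-1)P^-(E)\big),
$$
which implies (A.1).

For (A.2), let $\Lambda^\pm=dP^\pm/dP$. For $|d|\le g$, the same derivative bound gives $\log\phi(t+d)+\log\phi(t-d)-2\log\phi(t)\ge-g^2/4$. Hence
$$
\Lambda^++\Lambda^-\ge2\sqrt{\Lambda^+\Lambda^-}\ge2e^{-g^2V/8}\ge2-g^2V/4 .
$$
Integrate over $E$ with respect to $P$. ∎

Because $U$ is uniform, every nonnegative measurable function $\varphi$ satisfies
$$
\mathbb E\sum_{x\in X}\varphi(x)=\frac1w\int_0^1\varphi(x)\,dx.\tag{A.3}
$$
Write $\lceil q\rceil_X=\min(\{1\}\cup\{x\in X:x>q\})$, and note that $q\le\lceil q\rceil_X\le q+w$.

**Lemma A.2.** Suppose that under honest play each model $a$ receives the score $\lceil q_a\rceil_X$, for its producer's boundaries $X$, with probability at least $0.95$. Then the mechanism is $\Delta$-accurate.

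*Proof.* If $R_a\ge R_b+\Delta$, then $q_a-q_b\ge\phi'(C)\Delta=2w$. With probability at least $0.9$, both scores are as stated, and then $S_a\ge q_a>q_b+w\ge S_b$. ∎

## B Proofs of Theorems 3.3 and 3.4

*Proof of Lemma 3.2.* Let $a,b$ be the models at positions $j,j+1$. Put all of the producer's weight on the leaderboard $\{b,z\}$. This does not affect the law of the ranking. Let $p$ be the probability that $b$ outranks $z$ when $a$ is deleted from the list. Withholding $a$ gains at most $\varepsilon$, so
$$p\le\Pr(Y_{j+1})+\varepsilon.$$

Now consider the instance in which the producer does not own $a$. The shortened list is honest there and earns $p$. Listing $b$ twice reproduces the original sequence of qualities and earns $\Pr(Y_j\cup Y_{j+1})$. Thus
$$\Pr(Y_j\cup Y_{j+1})\le p+\varepsilon.$$
Together these give the first inequality. Exchanging the roles of $a$ and $b$ gives the second. ∎

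*Proof of Theorem 3.3.* Fix the list lengths, and first let all entries be distinct models of quality $0$. By Lemma 3.2, almost surely no rival entry is ranked between two neighbors in a producer's list. Each rival entry is therefore above the whole list or below it. By Lemma A.1, the same holds almost surely for all qualities.

Now let one producer own $a,b$ with qualities $\Delta,-\Delta$, and let a rival own $z$ with quality $0$. The events "$a$ is above $z$" and "$z$ is above $b$" almost never occur together. They cannot both have probability at least $0.9$. ∎

*Proof of Theorem 3.4.* Consider an $\varepsilon$-strategyproof, $\Delta$-accurate mechanism of cost $N$. Let $g=2\Delta/h$. One producer has $h+1\le k$ models with qualities $R_j=\Delta-(j-1)g$, and a rival has one model $z$ of quality $0$. Let $P$ be the law under honest play. Accuracy gives $P(Y_1)\ge0.9$ and $P(Y_{h+1})\le0.1$, so
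$$
\sum_{j=1}^hP(Y_j\setminus Y_{j+1})\ge0.8 .
$$
Let $V_j$ count the votes involving entry $j$. Each vote involves at most two entries, so $\sum_j\mathbb E_PV_j\le2(h+2)N\le6hN$.

Lowering $R_j$ by $g$ gives an honest list with twins at positions $j,j+1$. For that list, $Y_j\setminus Y_{j+1}$ has probability at most $2\varepsilon$ by Lemma 3.2. Applying (A.1) for each $j$ and summing,
$$
0.8\lambda\le\frac{g^2}8\cdot6hN+2h\varepsilon e^\lambda=\frac{3N\Delta^2}h+2h\varepsilon e^\lambda .
$$
Take $\lambda=\frac12\log\frac1{h\varepsilon}$. Since $h\varepsilon\le1/50$, the last term is $2\sqrt{h\varepsilon}\le0.1\log\frac1{h\varepsilon}$. Hence $3N\Delta^2/h\ge0.3\log\frac1{h\varepsilon}$. ∎

## C Analysis of LOCATE

We prove Lemma 4.3 by building a scan of fixed precision and applying it to shrinking sublists at increasing precision. In this appendix, $f(t)$ is the first position with $q_j<t$, or $K+1$ if there is none. It is nonincreasing in $t$.

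**Step 1: One scan.** Fix positions $a\le b$, a level $t$, a precision $r$ and an error parameter $\eta\le1/2$. The *active* entries are $a,\dots,b-1$, and there are $M=b-a$ of them. Let $f_{a,b}(t)$ be the first active position with $q_j<t$, or $b$ if there is none.

A *reading* of an entry uses $B=\lceil\log(1/\eta)/(2r^2)\rceil$ fresh votes against the reference. It is *high* if the empirical win rate is at least $t$, and *low* otherwise. By Hoeffding's inequality, an entry with $|q_j-t|\ge r$ is read on the wrong side with probability at most $\eta$.

The scan starts a pointer at $a$ and repeatedly reads the entry under it. The pointer advances as soon as that entry's high readings outnumber its low readings. The scan stops after $2M$ readings or on reaching $b$, and returns the pointer $J$. We claim that with probability at least $1-6\eta$,
$$
f_{a,b}(t+r)\le J\le f_{a,b}(t-r).\tag{C.1}
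$$

This is trivial if $M=0$. Otherwise, the upper bound fails only if the pointer passes the first active entry with $q_j<t-r$. By the gambler's ruin formula, this has probability at most $\eta/(1-\eta)\le2\eta$.

If the lower bound fails, then $2M$ readings were taken, all on entries with $q_j\ge t+r$, and the pointer advanced fewer than $M$ times. The number of high readings minus the number of low readings is at most the number of advances. So more than $M/2$ readings were low. The expected number of low readings on such entries is at most $2M\eta$, and Markov's inequality bounds this failure by $4\eta$. This proves the claim.

**Step 2: The procedure.** Set $r_\ell=2^\ell\tau/4$ and $\eta_\ell=\delta4^{-\ell}/64$. Let $\bar\ell$ be the least $\ell$ with $r_\ell\ge1/4$. Start with $(a,b)=(1,K+1)$. For $\ell=\bar\ell,\dots,0$:

- Run two scans with parameters $r_\ell,\eta_\ell$, at levels $x+2r_\ell$ and $x-2r_\ell$. Call the results $J_+$ and $J_-$.
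- Replace $(a,b)$ by $(J_+,\max\{J_+,J_-\})$.

Finally, return $I=a$. The intervals $[a,b]$ are nested, so $I$ lies in all of them.

**Step 3: Errors.** Suppose $a\le f(x)\le b$, as holds initially. Then $f(t)\le f_{a,b}(t)\le f(x)$ for $t\ge x$, and $f(x)\le f_{a,b}(t)\le f(t)$ for $t\le x$. By induction, if (C.1) holds for all scans at scales $\ell$ and above, then after scale $\ell$,
$$
f(x+3r_\ell)\le a\le f(x)\le b\le f(x-3r_\ell).\tag{C.2}
$$

Let $y\ge\tau$ be as in property 1 or 2, and choose $\ell(y)$ with $2^{\ell(y)}\tau\le y<2^{\ell(y)+1}\tau$. Then $3r_{\ell(y)}<y$. Also $\ell(y)\le\bar\ell$, because $y<2$. The probability that (C.2) fails at scale $\ell(y)$ is at most
$$
\sum_{\ell\ge\ell(y)}12\eta_\ell\le\delta4^{-\ell(y)-1}\le\delta\tau^2/y^2 .
$$
When (C.2) holds, the hypothesis of property 1 gives $I\le b\le j$, and that of property 2 gives $I\ge a>j$. This proves both properties. In either case, entry $j$ is also inactive at all scales below $\ell(y)$.

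**Step 4: Cost.** Scale $\ell$ uses at most $4B_\ell$ votes per active entry, where $B_\ell\le\log(1/\eta_\ell)/r_\ell^2$ is the size of a reading. In a sorted list, every entry at distance $y\ge\tau$ from $x$ satisfies the hypothesis of property 1 or 2. If $y\ge8r_\ell$, then $\ell<\ell(y)$, so the entry is active at scale $\ell$ with probability at most $\tau^2/y^2$. We may therefore take
$$
\psi(y)=\sum_{\ell=0}^{\bar\ell}4B_\ell\Big(\mathbf 1\{y<8r_\ell\}+\frac{\tau^2}{y^2}\mathbf 1\{y\ge8r_\ell\}\Big).
$$
Since $\tau\le4r_\ell$,
$$
\int_0^\infty\psi\le40\sum_\ell B_\ell r_\ell\le\frac{160}\tau\sum_{\ell\ge0}2^{-\ell}\big(\log(64/\delta)+\ell\log4\big)=O\Big(\frac{\log(2/\delta)}\tau\Big).
$$

**Step 5: Monotonicity.** If $K=1$, a scan of the entry returns $2$ exactly when its first reading is high. At each scale, the result is therefore fixed at $2$ if the first scan reads high. Otherwise it is fixed at $1$ if the second scan reads low, and it is deferred if not. A result deferred at every scale is $1$. Assign all votes to their readings in advance. Changing losses to wins cannot change the result from $2$ to $1$, which proves property 4. ∎

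## D Proofs of Theorems 4.2, 4.4 and 4.5

In all three mechanisms, rivals' scores are independent of a producer's scores, and their law does not depend on its list. With rivals' scores fixed, the producer's utility is nondecreasing in its best score on each leaderboard. Lemma 4.1 thus implies that honesty maximizes expected utility when the producer is scored by the ideal rule.

*Proof of Lemma 4.1.* Mark quantities for the other list with primes. Consider a boundary $x$ for which $f'(x)$ exists. Then $f(x)$ exists, and $q_{f(x)}$ is the largest win rate below $x$ in the portfolio. So $q'_{f'(x)}\le q_{f(x)}$.

If $f'(x)>1$, the portfolio contains a win rate of at least $x$. Then $f(x)>1$, and $q_{f(x)-1}$ is the smallest such rate, so $q'_{f'(x)-1}\ge q_{f(x)-1}$. If $f'(x)=1$, the other list's first factor is $1$. In both cases, the cut at $x$ is at least as likely for the other list as for the honest one.

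Cuts are independent across boundaries. We can therefore couple the lists so that, at every such $x$, an honest cut implies a cut in the other list.

Let position $j$ of the other list hold a copy of model $c$. If $c$ has honest score $1$, there is nothing to prove. Otherwise its honest score is a boundary $x>q_c$ with an honest cut. Then $f'(x)\le j$ and the other list has the cut $(x,f'(x))$. Hence $S'_j\le x$. ∎

*Proof of Theorem 4.2.* We construct an ideal rule from the same votes and compare it with the actual rule.

Condition on $X$. Modify the tests so that Above always passes when $q_j\ge x+2\tau$, and Below always passes when $q_j\le x-2\tau$. Their pass probabilities remain monotone in $q_j$. Use them only to decide the cuts $(x,f(x))$. Above is then applied only when $q_j\ge x$, and Below only when $q_j<x$. Such a test is random only if $|q_j-x|<2\tau$. Since $w\ge4\tau$, each entry takes part in at most one random test. The tests are thus independent, and they define an ideal rule.

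Call an entry *good* if $|\hat q_j-q_j|<\tau$. This fails with probability at most $\zeta=2e^{-2s\tau^2}$. On good entries, the modified and actual tests agree.

Suppose all entries of the honest list are good. An actual cut $(x,j)$ then has $q_j<x$, and either $j=1$ or $q_{j-1}>x$. Since the list is sorted, $j=f(x)$. So the actual and ideal cuts coincide, except with probability at most $k\zeta$.

In any other list, each position $f'(x)$ is the first appearance of some distinct model. There are at most $k$ such positions, however long the list is. Except with probability at most $2k\zeta$, these entries and their predecessors are all good. Every ideal cut is then an actual cut, and further cuts only lower scores. By Lemma 4.1, the gain from deviating is at most $3k\zeta=\varepsilon$.

For accuracy, (A.3) shows that some boundary lies within $2\tau$ of some win rate in the portfolio with probability at most $4k\tau/w=0.04$. If this does not happen and all entries are good, every model receives the score $\lceil q\rceil_X$. The total failure probability is at most $0.04+\varepsilon/3<0.05$, and Lemma A.2 applies. ∎

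*Proof of Theorem 4.4.* Given $X$, the tests are independent, and they are monotone by property 4 of Lemma 4.3. For any list, keeping only the cuts of the form $(x,f(x))$ thus gives an ideal rule. The actual scores are never higher than these ideal scores.

For the honest list, any other cut requires a *false pass*: Above passes with $q_j<x$, or Below passes with $q_j\ge x$. By properties 1 and 2, each has probability at most $\delta\tau^2/(\tau+|q_j-x|)^2$. By (A.3), the probability of any false pass is at most $2k\delta\tau/w=\varepsilon/50$. By Lemma 4.1, this also bounds the gain from deviating.

For accuracy, call it a *false failure* if Above fails with $q_j\ge x+2\tau$, or Below fails with $q_j\le x-2\tau$. Each has probability at most $\delta\tau^2/(|q_j-x|-\tau)^2$, so the total is again at most $\varepsilon/50$. If neither kind of error occurs and no boundary lies within $2\tau$ of a win rate in the portfolio, every model receives the score $\lceil q\rceil_X$. This fails with probability at most $0.04+\varepsilon/25<0.05$, and Lemma A.2 applies.

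By property 3 and (A.3), the expected number of votes per entry is at most
$$
\frac4w\int_0^\infty\psi=O\Big(\frac{\log(1/\varepsilon)}{w\tau}\Big)=O\Big(\frac{k\log(1/\varepsilon)}{\Delta^2}\Big).\qquad∎
$$

*Proof of Theorem 4.5.* Let $\chi(y)=\min\{1,\tau^2/y^2\}$, so that $\int_0^\infty\chi=2\tau$. Fix a model $c$, and write $q=q_c$.

In the honest list, $c$ scores below $\lceil q\rceil_X$ only if some boundary $x\le q$ has a cut at or before $c$. By property 2 and (A.3), this has probability at most $\mathbb E\sum_{x\le q}\chi(q-x)\le2\tau/w$.

In any list, let $j$ be the first position with $q_j\le q$, if there is one. Entry $j$ scores above $\lceil q\rceil_X$ only if LOCATE returns $I>j$ at some boundary $x>q$. By property 1 and (A.3), this also has probability at most $2\tau/w$. Scores are nonincreasing along the list, so this bound covers all entries with win rate at most $q$ simultaneously.

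Now fix a leaderboard that meets the portfolio, and let $c$ be the producer's best model in it. Let $p$ be the probability that a score of $\lceil q\rceil_X$ would win this leaderboard for the producer. The honest list wins with probability at least $p-2\tau/w$, and any list wins with probability at most $p+2\tau/w$. Averaging with the weights $\nu_i(L)$, the gain is at most $4\tau/w=\varepsilon$.

The same two bounds show that, under honest play, each model receives the score $\lceil q\rceil_X$ with probability at least $1-\varepsilon$. So Lemma A.2 applies. By property 3 and (A.3), the cost is at most $(2/w)\int_0^\infty\psi=O(1/(\varepsilon\Delta^2))$. ∎

## E Additional Proofs

*Proof of Corollary 4.6.* In Theorem 3.4, either $h=k-1\ge k/2$ or $h\ge1/(100\varepsilon)$. In both cases $\log(1/(h\varepsilon))\ge\log50$. If $k\le\varepsilon^{-(1-\gamma)}$, this logarithm is also at least $\gamma\log(1/\varepsilon)$. Comparing with the better of Theorems 4.4 and 4.5 gives the claims about $N^*$, including the form stated in the introduction.

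Write $A=N\Delta^2$. Theorems 4.4 and 4.5 give $\log(1/\varepsilon^*)=\Omega(\max\{A/k,\log A\})$ once $A$ exceeds a constant. Conversely, let $\varepsilon\le1/50$ be attainable. Theorem 3.4 gives $h\le3A$. If $h=k-1$, it also gives $\log(1/\varepsilon)\le10A/(k-1)+\log(3A)$. Otherwise $1/\varepsilon\le100h\le300A$. ∎

*Proof of Theorem 4.7.* Each lower bound uses one rival with a single model $z$ of quality $0$. We choose an integer $h$, set $g=2\Delta/h$, and use $N$, $Y_j$ and $V_j$ as in Appendix B.

**(a)** Let $h=\min\{k-2,\lfloor1/(10\varepsilon)\rfloor\}$. Give the producer $h+2$ models with qualities $R_j=\Delta-(j-2)g$, and let $P$ be the law under honest play. Fix $j\in\{2,\dots,h+1\}$, and put all weight on the leaderboard consisting of model $j+1$ and $z$.

Consider two deviations that keep the honest message. One replaces entry $j$ by a clone of model $j-1$, and has law $P^+$. The other replaces it by a clone of model $j+1$, and has law $P^-$. Strategyproofness gives
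$$
P^+(Y_{j+1})\le P(Y_{j+1})+\varepsilon,\qquad P^-(Y_j\cup Y_{j+1})\le P(Y_{j+1})+\varepsilon .
$$
Adding these and applying (A.2) to $Y_{j+1}$ gives $P^-(Y_j\setminus Y_{j+1})\le2\varepsilon+g^2\mathbb E_PV_j/4$. Then (A.1) with $\lambda=1$ gives
$$
P(Y_j\setminus Y_{j+1})\le4\varepsilon+\tfrac58g^2\,\mathbb E_PV_j .
$$
By accuracy, the left sides sum to at least $0.8$. Also $\sum_j\mathbb E_PV_j\le2(h+3)N\le8hN$. Hence $0.8\le0.4+20N\Delta^2/h$, so $N\ge h/(50\Delta^2)$.

**(b)** Let $h=\lfloor1/(5\varepsilon)\rfloor$, and put all weight on the leaderboard of all models. Let $F(\theta)$ and $W(\theta,\theta')$ be the producer's winning probabilities for lists with qualities $(\theta)$ and $(\theta,\theta')$. Accuracy gives $F(\Delta)-F(-\Delta)\ge0.8$. So some $\theta\in[-\Delta,\Delta-g]$ has $F(\theta+g)-F(\theta)\ge0.8/h$.

Cloning gains at most $\varepsilon$, so $W(\theta,\theta)\le F(\theta)+\varepsilon$. Withholding gains at most $\varepsilon$ from either ordering, so $W(\theta+g,\theta-g)$ and $W(\theta-g,\theta+g)$ are both at least $F(\theta+g)-\varepsilon$.

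Apply (A.2) to the event that the producer loses, with base qualities $(\theta,\theta)$. Log odds change by at most $2g$, and the expected number of votes is at most $3N$. Therefore
$$
3Ng^2\ge W(\theta+g,\theta-g)+W(\theta-g,\theta+g)-2W(\theta,\theta)\ge\frac{1.6}h-4\varepsilon\ge\frac{0.8}h ,
$$
so $N\ge h/(15\Delta^2)$.

For the upper bound, set $\tau=\varepsilon w/4$, and set $\delta=1/K$ for a list of length $K$. Run LOCATE on each entry alone at each boundary. Score the entry by the lowest boundary at which the result is $1$, or by $1$ if there is none. Both probability bounds in the proof of Theorem 4.5 still hold, the second by a union bound over the $K$ entries at each boundary. Strategyproofness and accuracy follow as before, for every ordering. The cost is $O(\log(2k)/(\varepsilon\Delta^2))$.

**(c)** The proof of Theorem 4.5 uses only that no entry on a leaderboard is better than its producer's best model there. It therefore covers weakened copies and gives the upper bound.

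For the lower bound, let $h=\lfloor1/(20\varepsilon)\rfloor$. Let $G(\theta)$ be the probability of $Y_2$ for the list with qualities $(2\Delta,\theta)$. By accuracy, some $\theta\in[-\Delta,\Delta-g]$ has $G(\theta+g)-G(\theta)\ge0.8/h$. Let $P$ be the law for the honest list $(2\Delta,\theta+g,\theta)$.

The owner of this list could withhold its third model, so $P(Y_2)\ge G(\theta+g)-\varepsilon$. The owner of $(2\Delta,\theta)$ could insert a weakened copy of its first model, so $P(Y_3)\le G(\theta)+\varepsilon$. Thus $P(Y_2\setminus Y_3)\ge0.8/h-2\varepsilon$.

Lowering the second quality by $g$ creates twins. Lemma 3.2 and (A.1) with $\lambda=1$ then give
$$
\frac{0.8}h-2\varepsilon\le\frac{g^2}8\cdot4N+4\varepsilon .
$$
Since $6\varepsilon\le0.3/h$, we conclude that $N\ge h/(4\Delta^2)$. ∎
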